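# Online Scaling with a Shifted Comparator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Gao, Chu, Ye and Udell: their online scaled gradient method competes with the best scaling matrix for its own trajectory, and therefore has asymptotic complexity $\mathcal O(\kappa^\star\log(1/\varepsilon))$. The proof moves the comparison matrix toward $L^{-1}I$. The squared-gradient error of the matrix update then cancels against a term in the cocoercivity inequality, so it never has to be estimated. The algorithm is unchanged and the error term in the theorem is halved. The same argument gives a non-asymptotic complexity bound with the constant learning rate $1/(4L^2)$.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth and strongly convex, with minimizer $x^\star$. A scaled gradient method minimizes $f$ by the iteration

$$x^{k+1}=x^k-P_k\nabla f(x^k),$$

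with matrices $P_k$ from a closed convex set $\mathcal P$. Gao, Chu, Ye and Udell [1] introduced the method `OSGM-R`, which learns $P_k$ by online gradient descent. Their main result [1, Theorem 4.1 and Corollary 4.1] says that its contraction factor is asymptotically as good as that of the best fixed matrix along the trajectory. Its asymptotic complexity is thus $\mathcal O(\kappa^\star\log(1/\varepsilon))$, where $\kappa^\star$ is the best condition number that a preconditioner in $\mathcal P$ achieves.

The obstacle in proving this is an error proportional to $\|\nabla f(x^{k+1})\|^2$, created by each update of $P_k$. Earlier proofs either estimate this error and tune the learning rate against it, or modify the algorithm to pay for it. We show that it disappears when progress is measured from a different matrix.

**Contributions.**

- We prove the main theorem of [1] by adding three inequalities and telescoping (Lemma 3.1 and Theorem 3.1). The proof needs no smoothness or Lipschitz estimate in the matrix variable, no regret theorem and no uniform bound on the losses.
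- We obtain the complexity bound for the original algorithm with no tuning to the iteration count and no bound on $\mathcal P$ (Corollary 3.1).
- We recover the refined bound and the superlinear rate [1, Theorems 4.2 and 4.4] from the same ingredients (Theorem 3.2).

The other algorithms in [1], which use different surrogate losses, are not treated here.

### 1.1 Related literature

**Regret-based proofs.** The proof in [1] first shows that the ratio loss is convex and smooth in $P$. It then derives a small-loss regret bound in the manner of [7], bounds the loss uniformly over $\mathcal P$, and tunes the learning rate. For bounded $\mathcal P$ one can instead bound the Lipschitz constant of the loss and apply Zinkevich's theorem [8], as [1, 3] do for the hypergradient loss. The recent extensions [4, 5] also present the theory through regret bounds. From this line of work we keep the squared-distance expansion of [8] and the use of the arithmetic-geometric mean inequality in [1].

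**Lookahead and potential functions.** The closest work is the sequel [2], whose details we describe from memory. It adds a gradient step of length $1/L$ to each iteration, and the resulting decrease pays for the error. This permits a constant learning rate and gives a potential that combines $\log(f(x)-f(x^\star))$ with a squared matrix distance. The form of the potential in Remark 1 is theirs. Our argument does without the added step, so it proves the theorem of [1] as stated.

**Cocoercivity and comparators.** Cocoercivity is a textbook inequality [6, Theorem 2.1.5], and we include its proof. Shrinking a comparator toward a fixed point is a familiar way to stay away from the boundary of a decision set [9]. The matrix $L^{-1}I$ appears in [5] as the center of a regularizer inside the algorithm. We have not seen a shift of the comparator used to cancel the error of the matrix update.

| Proof | Treatment of the error | Original algorithm | Learning rate independent of iteration count |
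|---|---|---|---|
| Small-loss regret | bounded by the loss, then absorbed | yes | no |
| Lipschitz regret | bounded using the diameter of $\mathcal P$ | yes | no |
| Lookahead | paid for by an extra gradient step | no | yes |
| This paper | cancels | yes | yes |

*Table 1: Routes to the $\mathcal O(\kappa^\star\log(1/\varepsilon))$ bound.*

## 2 Background and preliminaries

**Notations.** We write $\delta(x):=f(x)-f(x^\star)$, and $\|v\|_B^2:=\langle v,Bv\rangle$ for $B\succ0$. Distances between matrices, the diameter of $\mathcal P$ and the projection $\Pi_{\mathcal P}$ refer to the Frobenius norm $\|\cdot\|_F$.

### 2.1 Assumptions

The set $\mathcal P\subseteq\mathbb R^{n\times n}$ is closed and convex, and its elements need not be symmetric. The following conditions are all assumed in [1].

- **A1:** $f(w)\le f(u)+\langle\nabla f(u),w-u\rangle+\frac L2\|w-u\|^2$ for all $u,w$.
- **A2:** $f$ is strongly convex and twice differentiable.
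- **A3:** $L^{-1}I\in\mathcal P$.

As in [1], the *optimal condition number* $\kappa^\star$ is the least number for which some positive definite $P^\star\in\mathcal P$ satisfies

$$\tfrac1{\kappa^\star}(P^\star)^{-1}\preceq\nabla^2f(x)\preceq(P^\star)^{-1}\quad\text{for all }x.\tag{1}$$

Our proofs use only (1), and not the minimality of $\kappa^\star$.

### 2.2 Cocoercivity

Smoothness enters the analysis through one classical inequality, written here with its square expanded.

**Lemma 2.1** (Cocoercivity). *Assume A1 and A2, and let $B=L^{-1}I$ or $B=P^\star$. For all $u,v$,*

$$\langle\nabla f(v),\,u-B\nabla f(u)-v\rangle\le\delta(u)-\delta(v)-\tfrac12\|\nabla f(u)\|_B^2-\tfrac12\|\nabla f(v)\|_B^2.\tag{2}$$

*In particular, $\|\nabla f(u)\|^2\le2L\,\delta(u)$, and*

$$\langle\nabla f(v),\,u-P^\star\nabla f(u)-v\rangle\le\big(1-\tfrac1{\kappa^\star}\big)\delta(u)-\big(1+\tfrac1{\kappa^\star}\big)\delta(v).\tag{3}$$

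## 3 Ratio surrogate with a shifted comparator

### 3.1 Surrogate loss and algorithm

Put $g_k:=\nabla f(x^k)$ and $\delta_k:=\delta(x^k)$. Given $x^1$, $P_1\in\mathcal P$ and a learning rate $\eta>0$, `OSGM-R` [1, Algorithm 2] iterates

$$x^{k+1}=x^k-P_kg_k,\qquad P_{k+1}=\Pi_{\mathcal P}\Big[P_k+\frac{\eta}{\delta_k}\,g_{k+1}g_k^\top\Big].$$

The method stops if it reaches $x^\star$, so we assume $\delta_1,\dots,\delta_K>0$. The quality of a fixed matrix $P$ is measured by

$$r_x(P):=\frac{\delta(x-P\nabla f(x))}{\delta(x)},\qquad\theta_K(P):=\frac1K\sum_{k=1}^Kr_{x^k}(P),\qquad\theta_K^\star:=\inf_{P\in\mathcal P}\theta_K(P).$$

The method itself achieves the ratios $r_k:=\delta_{k+1}/\delta_k$. By the arithmetic-geometric mean inequality,

$$\delta_{K+1}=\delta_1\prod_{k=1}^Kr_k\le\delta_1\Big(\frac1K\sum_{k=1}^Kr_k\Big)^K.\tag{4}$$

### 3.2 Shifted comparator

For $Q\in\mathcal P$, set

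$$t:=2L^2\eta,\qquad d_k:=\tfrac1{2\eta}\|P_k-Q\|_F^2.$$

Projection does not increase the distance to $Q$. Expanding the square and using $\|g_k\|^2\le2L\delta_k$ gives

$$\begin{aligned}\delta_k(d_{k+1}-d_k)&\le\langle g_{k+1},(P_k-Q)g_k\rangle+\frac{\eta\|g_k\|^2}{2\delta_k}\|g_{k+1}\|^2\\&\le\langle g_{k+1},\,x^k-Qg_k-x^{k+1}\rangle+\frac t{2L}\|g_{k+1}\|^2.\end{aligned}\tag{5}$$

The last term is the error described in the introduction. The inner product is affine in $Q$, and at $Q=L^{-1}I$ its upper bound (2) contains $-\frac1{2L}\|g_{k+1}\|^2$. Giving $L^{-1}I$ weight $t$ in the comparator therefore cancels the error exactly.

**Lemma 3.1** (Cancellation). *Assume A1 to A3 and $0<\eta\le1/(2L^2)$. For any $P\in\mathcal P$, take $Q:=(1-t)P+tL^{-1}I$. Then*

$$r_k+d_{k+1}-d_k\le(1-t)\,r_{x^k}(P)+t.\tag{6}$$

### 3.3 Convergence analysis

Summing (6) gives the main theorem.

**Theorem 3.1** (Trajectory-based convergence). *In the setting of Lemma 3.1, for every $K\ge1$,*

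$$\delta_{K+1}\le\delta_1\Big((1-t)\,\theta_K(P)+t+\frac{\|P_1-Q\|_F^2}{2\eta K}\Big)^K.\tag{7}$$

*In particular, if $\operatorname{diam}\mathcal P\le D$ and $\eta=\min\big\{\frac1{4L^2},\frac D{2L(1+LD)\sqrt K}\big\}$, then*

$$\delta_{K+1}\le\delta_1\Big(\theta_K^\star+\frac{\rho_K}{2K}\Big)^K,\qquad\rho_K:=\max\{4LD(1+LD)\sqrt K,\ 8L^2D^2\}.\tag{8}$$

Theorem 4.1 of [1] is (8), with the same learning rate and with $\rho_K/K$ in place of $\rho_K/(2K)$.

#### 3.3.1 Hindsight and global convergence

We now take $P=P^\star$. Part (i) below is Corollary 4.1 of [1]. Part (ii) follows directly from (6) and needs no tuning.

**Corollary 3.1** (Global convergence). *Under A1 to A3, we have $\theta_K^\star\le\frac{\kappa^\star-1}{\kappa^\star+1}\le1-\frac1{\kappa^\star}$. Moreover:*

*(i) With the parameters of (8), $\delta_{K+1}\le\delta_1e^{-K/(2\kappa^\star)}$ for all $K$ above a threshold that depends only on $LD$ and $\kappa^\star$. The asymptotic complexity is therefore $\mathcal O(\kappa^\star\log(1/\varepsilon))$.*

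*(ii) With $\eta=1/(4L^2)$ and $Q=\frac12(P^\star+L^{-1}I)$, we have $\delta_{K+1}\le\varepsilon$ whenever*

$$K\ge(\kappa^\star+1)\Big(\log\frac{\delta_1}\varepsilon+2L^2\|P_1-Q\|_F^2\Big).$$

*Remark 1.* The proof of (ii) shows that the potential $\log\delta_k+2L^2\|P_k-Q\|_F^2$ falls by at least $1/(\kappa^\star+1)$ at every step, even when $f$ increases.

Two further bounds in [1] depend only on the distance from $P_1$ to $P^\star$. They follow by inserting (3) into (5).

**Theorem 3.2** (Refined and superlinear convergence). *Assume A1 and A2, and let $R:=\|P_1-P^\star\|_F$. For $0<\eta\le1/(2L^2)$,*

$$\delta_{K+1}\le\delta_1\left(\frac{1-1/\kappa^\star+R^2/(2\eta K)}{1+1/\kappa^\star-t}\right)^K.\tag{9}$$

*(i) If $\eta=\min\big\{\frac1{4L^2},\frac R{2L\sqrt K}\big\}$, then*

$$\delta_{K+1}\le\delta_1\Big(1-\frac1{\kappa^\star}+\max\Big\{\frac{4LR}{\sqrt K},\frac{8L^2R^2}K\Big\}\Big)^K.$$

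*(ii) If $\nabla^2f\equiv A$, $\mathcal P=\mathbb R^{n\times n}$ and $\eta=1/(4L^2)$, then*

$$\delta_{K+1}\le\delta_1\Big(\frac{4L^2\|P_1-A^{-1}\|_F^2}{3K}\Big)^K.$$

Part (i) is Theorem 4.2 of [1]. Part (ii) is Theorem 4.4 of [1], with $4/3$ in place of $4$.

*Remark 2.* The bound in Theorem 3.2(i) certifies a decrease only when $K>16(\kappa^\star)^2L^2R^2$. For $P_1=L^{-1}I$, Corollary 3.1(ii) does so once $K>\frac12(\kappa^\star+1)L^2R^2$. Both thresholds can depend on the dimension through $R$.

*Remark 3.* The optional monotone oracle of [1] may replace $x^k-P_kg_k$ by a point with no larger function value. The one-step inequalities then apply to the point before replacement, and $\delta_{k+1}/\delta_k\le r_{x^k}(P_k)$. All the bounds above remain valid.

## 4 Conclusions and future directions

The main guarantee for `OSGM-R` follows from one distance expansion, convexity and cocoercivity, once the comparator contains the right multiple of $L^{-1}I$. This also shows that a constant learning rate suffices without an extra gradient step. It would be useful to know whether a similar shift simplifies the stochastic and operator splitting analyses in [4, 5].

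# Appendix

## A Proof of results in Section 2

### A.1 Proof of Lemma 2.1

Write $a=\nabla f(u)$ and $b=\nabla f(v)$. For every $w$,

$$f(v)+\langle b,w-v\rangle\le f(w)\le f(u)+\langle a,w-u\rangle+\tfrac12\|w-u\|_{B^{-1}}^2.$$

The left inequality is convexity. The right one is A1 if $B=L^{-1}I$, and follows from Taylor's theorem and (1) if $B=P^\star$. At $w=u-Ba+Bb$, the outer terms give

$$f(v)+\langle b,u-Ba-v\rangle+\|b\|_B^2\le f(u)-\tfrac12\|a\|_B^2+\tfrac12\|b\|_B^2,$$

which is (2). Taking $v=x^\star$ and $B=L^{-1}I$ gives $\|a\|^2\le2L\delta(u)$.

By Taylor's theorem and the lower bound in (1),

$$-\delta(u)\ge\min_h\Big\{\langle a,h\rangle+\tfrac1{2\kappa^\star}\|h\|_{(P^\star)^{-1}}^2\Big\}=-\tfrac{\kappa^\star}2\|a\|_{P^\star}^2.$$

Using this at both $u$ and $v$ in (2) gives (3). ∎

## B Proof of results in Section 3

### B.1 Proof of Lemma 3.1

Since $0<t\le1$, A3 and convexity of $\mathcal P$ give $Q\in\mathcal P$. Convexity of $f$ and (2) give, respectively,

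$$\begin{aligned}\langle g_{k+1},\,x^k-Pg_k-x^{k+1}\rangle&\le\delta_k\,r_{x^k}(P)-\delta_{k+1},\\\langle g_{k+1},\,x^k-L^{-1}g_k-x^{k+1}\rangle&\le\delta_k-\delta_{k+1}-\tfrac1{2L}\|g_{k+1}\|^2.\end{aligned}$$

Add these to (5) with weights $1-t$ and $t$. The inner products and the squared gradients cancel, leaving

$$\delta_k(d_{k+1}-d_k)\le(1-t)\,\delta_k\,r_{x^k}(P)+t\,\delta_k-\delta_{k+1}.$$

Divide by $\delta_k$. ∎

### B.2 Proof of Theorem 3.1

Sum (6) over $k=1,\dots,K$, drop $d_{K+1}\ge0$ and apply (4). This gives (7).

The iterates do not depend on $P$, so for (8) we may take $P$ to minimize $\theta_K$ over the compact set $\mathcal P$. We have $\|P_1-Q\|_F\le D$. Also $\eta\le D/(2L\sqrt K)$, which is equivalent to $t\le D^2/(2\eta K)$. As $\theta_K^\star\ge0$, the base in (7) is at most

$$\theta_K^\star+\frac{D^2}{\eta K}=\theta_K^\star+\frac{\rho_K}{2K}.\qquad∎$$

### B.3 Proof of Corollary 3.1

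The left side of (3) vanishes at $v=u-P^\star\nabla f(u)$. Hence $r_u(P^\star)\le\frac{\kappa^\star-1}{\kappa^\star+1}$ for all $u\ne x^\star$, which bounds $\theta_K^\star$.

(i) We have $\rho_K/K\to0$. Once $\rho_K/K\le1/\kappa^\star$, the base in (8) is at most $1-\frac1{2\kappa^\star}$.

(ii) With $t=\frac12$ and $P=P^\star$, inequality (6) gives

$$r_k-1\le d_k-d_{k+1}-\frac1{\kappa^\star+1}.$$

Since $r_k\le e^{r_k-1}$, it follows that $\delta_{K+1}\le\delta_1\exp\big(d_1-\frac K{\kappa^\star+1}\big)$, where $d_1=2L^2\|P_1-Q\|_F^2$. ∎

### B.4 Proof of Theorem 3.2

Take $Q=P^\star$ in (5). Bound the inner product by (3), use $\|g_{k+1}\|^2\le2L\delta_{k+1}$, and divide by $\delta_k$:

$$\big(1+\tfrac1{\kappa^\star}-t\big)\,r_k+d_{k+1}-d_k\le1-\tfrac1{\kappa^\star}.$$

Summing and applying (4) gives (9).

(i) If $R=0$, then $\eta=0$ and $P_k\equiv P^\star$, so the bound on $r_u(P^\star)$ in B.3 suffices. Otherwise put

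$$s:=\frac{R^2}{2\eta K}=\max\Big\{\frac{LR}{\sqrt K},\frac{2L^2R^2}K\Big\}.$$

Then $t\le\min\{s,\frac12\}$, and the base in (9) is at most

$$\frac{1-1/\kappa^\star+s}{1-t}\le1-\frac1{\kappa^\star}+\frac{t+s}{1-t}\le1-\frac1{\kappa^\star}+4s.$$

(ii) Substitute $P^\star=A^{-1}$, $\kappa^\star=1$ and $t=\frac12$ into (9). ∎
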